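\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\g{{\mathfrak g}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Decompounding and loss of memory on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decompounding rests on the fact that the characteristic function of a L\'evy process is never singular. We prove that this fact extends to every connected Lie group whose derived Lie algebra has an invariant inner product, and that it is false on every connected Lie group of exponential growth. On each of the latter groups there is a noise process such that, for any $T>0$ and any jump intensity, an infinite-dimensional family of jump laws produces the same distribution at \emph{all} times $t\geq T$. The resulting processes also merge two different initial laws in finite time. On $SL_2(\C)$ and on the group of $4\times4$ unitriangular matrices, the noise can be a degenerate Brownian motion with drift. It follows that all L\'evy processes on a connected semisimple group have injective characteristic functions if and only if the group is compact. On a simply connected nilpotent group this holds if and only if the step is at most two.
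\end{abstract}

\section{Introduction}
Consider the following identification problem. Let $G$ be a connected Lie group, for instance $SO(3)$ or $SL_2(\C)$. A $G$-valued L\'evy process $W$, the noise, is interrupted at the times $T_1<T_2<\cdots$ of a Poisson process with parameter $\lambda$ by \textit{i.i.d.} jumps $X_n$ of law $p$. The noise, the times and the jumps are independent. The resulting process is
$$
\zeta(t)=W(T_1)\,X_1\,W(T_1)^{-1}W(T_2)\,X_2\cdots X_n\,W(T_n)^{-1}W(t),\quad T_n\leq t<T_{n+1}.
$$
This is the interlacing construction of~\cite{applebaum}. Said, Lageman, Le Bihan and Manton~\cite{said} use it to model noisy observations of a compound Poisson process. Suppose $W$ and $\lambda$ are known. An observer may draw arbitrarily many samples and may choose the observation times, but cannot resolve time intervals shorter than some $T>0$. At best, the observer learns the law $\mu_t$ of $\zeta(t)$ for every $t\geq T$. Does this determine $p$? A companion question is whether the law of $M\zeta(t)$ determines that of an independent initial value $M$.

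On the real line both answers are positive, because an infinitely divisible characteristic function has no zeros. Decompounding in this setting is studied in~\cite{bg,egs}. On a compact group the characteristic function is a matrix exponential, hence invertible. Its logarithm is ambiguous, and in~\cite{said} it is fixed by a symmetry hypothesis. Invertibility alone, however, removes the ambiguity once two incommensurable times are observed. On a general group, $\mu_t$ acts in infinite-dimensional representations and these arguments are not available.

We show that the answer depends on the group. Let $\g$ be the Lie algebra of $G$, and consider the condition
\begin{equation}\tag{C}\label{eq:C}
[\g,\g]\ \text{ carries an inner product invariant under }\Ad(G).
\end{equation}
It holds for compact groups, for nilpotent groups of step at most two and for the group of planar motions. Under (\ref{eq:C}), every L\'evy process has an injective characteristic function (Theorem~\ref{th:positive}). No symmetry or moment assumption is needed. Both questions then have a positive answer.

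Our main result is that both answers are negative on every connected Lie group of exponential growth (Theorem~\ref{th:exp}). This class contains the affine group of the line and all noncompact semisimple groups. Each such group carries a noise $W$ for which, given any $T>0$ and $\lambda>0$, an infinite-dimensional convex set of jump laws yields the same $\mu_t$ for all $t\geq T$. For these jump laws, two mutually singular initial densities become equal at time $T$. On $SL_2(\C)$, and on the nilpotent group of $4\times4$ unitriangular matrices, $W$ can be a degenerate Brownian motion with drift (Theorem~\ref{th:brown}). Irregular sampling, the usual remedy for aliasing~\cite{ss}, is of no help here as long as the gaps are at least $T$.

For reductive groups and for exponential solvable groups, we deduce that (\ref{eq:C}) is necessary and sufficient for all characteristic functions of L\'evy processes to be injective. For semisimple groups we also determine exactly which sets of observation times identify every L\'evy process (Theorem~\ref{th:class}). The jump laws in our examples are singular with respect to Haar measure. We do not classify all groups of polynomial growth.

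The closest earlier work concerns a single observation time. The problem of whether $\mu_1$ determines $(\mu_t)$ is known as uniqueness of embedding. Positive results for Gaussian semigroups, and for certain Poisson semigroups, were obtained on simply connected nilpotent groups by Pap~\cite{pap} and Neuenschwander~\cite{neuen}. Gaussian semigroups on the affine group are treated by Barczy and Pap~\cite{bp}. Kennerland~\cite{kenn} extends the estimators of~\cite{said} to compact symmetric spaces, and points to more general sampling as an open direction. We know of no earlier example of a L\'evy process on a Lie group with a noninjective characteristic function, or of two such processes whose laws differ at first and agree from some time on.

Our methods draw on the study of backward uniqueness for evolution equations; see~\cite{wz} for Kolmogorov operators. Theorem~\ref{th:positive} combines the logarithmic convexity method of Agmon and Nirenberg~\cite{an} with a commutator estimate for L\'evy generators. The counterexamples pass a signal through infinitely many frequencies in finite time. This idea goes back to Pli\'s~\cite{plis} and Miller~\cite{miller}, whose equations have variable coefficients. Here it has to be realized by one time-independent, translation invariant generator with a positive jump measure. Positivity is obtained from the classical device of modifying a characteristic function only near the origin. A boundedness condition on commutators of the same kind as (\ref{eq:C}) occurs in the work of B\'enard and Frisch~\cite{bf} on Choquet--Deny groups.

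Section~\ref{sec:char} recalls characteristic functions and Section~\ref{sec:inter} describes interlaced processes. Section~\ref{sec:decomp} contains the positive result and the general construction. Section~\ref{sec:groups} applies the construction to specific groups.

\section{Characteristic functions on Lie groups}\label{sec:char}
Throughout, $G$ is a connected Lie group with identity $e$. We write $M(G)$ for the Banach algebra of finite real Borel measures. Convolution is denoted by juxtaposition. The image of $\alpha$ under $g\mapsto g^{-1}$ is $\check\alpha$, so that $(\alpha\beta)^\vee=\check\beta\check\alpha$.

The laws of a L\'evy process started at $e$ form a \emph{convolution semigroup}: a weakly continuous family of probability measures with $\mu_0=\delta_e$ and $\mu_{s+t}=\mu_s\mu_t$. Every convolution semigroup arises in this way. By Hunt's theorem~\cite{hunt,liao}, the limit
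\begin{equation}\label{eq:hunt}
\lim_{t\downarrow0}\frac1t\int\big(f(g)-f(e)\big)\,d\mu_t(g)
\end{equation}
exists for every $f\in C_c^\infty(G)$.

The characteristic function of $\alpha\in M(G)$ assigns to each irreducible unitary representation $\pi$ the operator $\pi(\alpha)=\int\pi(g)\,d\alpha(g)$. It is multiplicative and determines $\alpha$; see~\cite{heyer}. For a convolution semigroup, the $\pi(\mu_t)$ form a strongly continuous semigroup of contractions.

\begin{definition}
The group $G$ is \emph{nonsingular} if $\pi(\mu_t)$ is injective for every convolution semigroup on $G$, every $t\geq0$ and every irreducible unitary representation $\pi$.
\end{definition}

This property is what allows $\mu_t$ to be cancelled from an equation.

\begin{proposition}\label{prop:cancel}
Let $G$ be nonsingular, $(\mu_t)$ a convolution semigroup and $\alpha\in M(G)$. If $\mu_t\alpha=0$ or $\alpha\mu_t=0$ for some $t$, then $\alpha=0$.
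\end{proposition}
\begin{proof}
If $\mu_t\alpha=0$, then $\pi(\mu_t)\pi(\alpha)=0$ and hence $\pi(\alpha)=0$ for every $\pi$. The other case follows by using the convolution semigroup $(\check\mu_t)$.
\end{proof}

\section{Interlaced processes}\label{sec:inter}
Let $P_t$ be the law of $W(t)$. For $B\in M(G)$ put
\begin{equation}\label{eq:dyson}
Q^B_t=P_t+\sum_{k\geq1}\int_{0<t_1<\dots<t_k<t}P_{t_1}BP_{t_2-t_1}B\cdots BP_{t-t_k}\,dt_1\cdots dt_k .
\end{equation}
The integrals are weak integrals, and the $k$-th term has norm at most $(t\|B\|)^k/k!$. Conditioning on the jump times shows that the law of $\zeta(t)$ is $\mu_t=e^{-\lambda t}Q_t^{\lambda p}$.

When measures act by convolution on $C_0(G)$, (\ref{eq:dyson}) is the usual series for a bounded perturbation of a semigroup~\cite[Chapter 3]{pazy}. Hence $Q^B$ is a weakly continuous semigroup. Moreover, $Q^{B+D}$ is given by (\ref{eq:dyson}) with $Q^B$ in place of $P$ and $D$ in place of $B$. Finally, suppose a bounded, weakly continuous family $(u_t)$ satisfies
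\begin{equation}\label{eq:duhamel}
u_t=u_0P_t+\int_0^tu_rBP_{t-r}\,dr
\end{equation}
on an interval $[0,t_*]$. Iterating this equation gives $u_t=u_0Q^B_t$ on that interval.

The next proposition describes changes of the jump measure that are visible only for a finite time.

\begin{proposition}\label{prop:hidden}
Let $\nu,D\in M(G)$ and $Q=Q^\nu$. Suppose $DQ_{t_*}=Q_{t_*}D=0$ and $DQ_tD=0$ for all $t\geq0$. Then $Q_t^{\nu+D}=Q_t$ for all $t\geq2t_*$. If $D\neq0$, the semigroups $Q^{\nu+D}$ and $Q$ are different.
\end{proposition}
\begin{proof}
In the expansion of $Q^{\nu+D}$ around $Q$, every term with two or more factors $D$ vanishes. Thus
$$
Q^{\nu+D}_t-Q_t=\int_0^tQ_rDQ_{t-r}\,dr .
$$
If $t\geq2t_*$, one of $r$ and $t-r$ is at least $t_*$, so the integrand is zero. As $t\downarrow0$, the integral divided by $t$ tends weakly to $D$.
\end{proof}

\section{Decompounding}\label{sec:decomp}

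\subsection{Typology of observation times}
A nonempty set $S\subset(0,\infty)$ is called \emph{identifying} for $G$ if any two convolution semigroups on $G$ that agree at all times in $S$ are equal. In the spirit of~\cite{said}, the case $\inf S=0$ corresponds to high frequency observations and the case $\inf S>0$ to low frequency observations. The following definition expresses the failure of all low frequency observations at once.

\begin{definition}\label{def:opaque}
A noise $W$ is \emph{opaque} if, for all $T>0$ and $\lambda>0$, there is an infinite-dimensional convex set $\mathcal P$ of probability measures on $G$ such that the laws $\mu_t=e^{-\lambda t}Q_t^{\lambda p}$, for $p\in\mathcal P$, have the following properties.
\begin{enumerate}
\item Different $p$ give different convolution semigroups.
\item For every $t\geq T$, the law $\mu_t$ does not depend on $p$.
\item There is a nonzero $\alpha\in M(G)$ with $\alpha\mu_T=\mu_T\alpha=0$.
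\end{enumerate}
\end{definition}

Since increments are independent and stationary, the second property says that a trajectory sampled with gaps of at least $T$ carries no information about $p\in\mathcal P$.

The third property is a loss of memory. Choose a compactly supported probability density $\eta$ with $\eta\alpha\neq0$. Then $\eta\alpha$ is absolutely continuous and has total mass zero. Its normalized positive and negative parts are mutually singular probability densities. Taken as laws of the initial value $M$, they give the same law of $M\zeta(t)$ for all $t\geq T$.

\begin{proposition}\label{prop:times}
Let $S\subset(0,\infty)$ be nonempty.
\begin{enumerate}
\item If $\inf S=0$, then $S$ is identifying.
\item If $G$ is nonsingular and $S$ is not contained in $c\N$ for any $c>0$, then $S$ is identifying.
\item If $G$ carries an opaque noise, then $G$ is not nonsingular, and $S$ is identifying only if $\inf S=0$.
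\end{enumerate}
\end{proposition}
\begin{proof}
The set $I=\{t\geq0:\mu_t=\mu'_t\}$ is closed and stable under addition, which gives the first item. If $s<t$ belong to $I$, then $\mu_s(\mu_{t-s}-\mu'_{t-s})=0$. On a nonsingular group, Proposition~\ref{prop:cancel} gives $t-s\in I$. Thus $I\cup(-I)$ is a closed subgroup of $\R$, which gives the second item. The third follows from Definition~\ref{def:opaque} and Proposition~\ref{prop:cancel}.
\end{proof}

\subsection{A commutator method}
Under (\ref{eq:C}), the generator of a L\'evy process is close enough to a normal operator for logarithmic convexity to apply.

\begin{theorem}\label{th:positive}
Every connected Lie group satisfying \textup{(\ref{eq:C})} is nonsingular.
\end{theorem}
\begin{proof}
Fix an irreducible unitary representation $\pi$ and a convolution semigroup $(\mu_t)$. Constants $C$ may depend on both, but not on the index $n$ introduced below.

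\emph{Step 1: group commutators.} Let $(Z_i)$ be an orthonormal basis of $[\g,\g]$. The element $\sum Z_i^2$ is $\Ad(G)$-invariant, hence central in the enveloping algebra. By Segal's theorem~\cite{segal}, it acts as a scalar $-c$ on the G{\aa}rding space of $\pi$. There we have $\sum\|d\pi(Z_i)v\|^2=c\|v\|^2$. So $d\pi(Z)$ extends to a bounded operator for every $Z\in[\g,\g]$, and $\pi(\exp Z)=e^{d\pi(Z)}$.

Fix a norm on $\g$ and a small closed ball $\mathcal B$ about $0$. By the Campbell--Hausdorff formula, for $x,y$ in a neighbourhood of $\mathcal B$,
$$
\exp(-x)\exp(-y)\exp(x)\exp(y)=\exp z(x,y),
$$
where $z$ is analytic with values in $[\g,\g]$. Put $U_x=\pi(\exp x)$ and $R(x,y)=e^{d\pi(z(x,y))}-I$. The function $R$ is smooth in operator norm, vanishes when $x=0$ or $y=0$, and satisfies
\begin{equation}\label{eq:groupcomm}
U_{-y}U_x-U_xU_{-y}=U_xR(x,y)U_{-y}.
\end{equation}

\emph{Step 2: Poisson approximation.} Let $\rho_n$ be the restriction of $n\mu_{1/n}$ to $\exp\mathcal B$, regarded as a measure on $\mathcal B$. Apply (\ref{eq:hunt}) to a function with values in $[0,1]$, equal to $1$ at $e$ and supported in $\exp\mathcal B$. This bounds the mass of $n\mu_{1/n}$ outside $\exp\mathcal B$. Applying it next to extensions of the coordinate functions and of $|x|^2$ gives
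\begin{equation}\label{eq:moments}
\Big|\int x\,d\rho_n\Big|+\int|x|^2\,d\rho_n\leq C .
\end{equation}
We can therefore write
$$
n\big(\pi(\mu_{1/n})-I\big)=A_n+B_n,\qquad A_n=\int(U_x-I)\,d\rho_n(x),\qquad\|B_n\|\leq C.
$$
By Hille's exponential formula~\cite[Section 1.8]{pazy}, $e^{t(A_n+B_n)}$ converges strongly to $\pi(\mu_t)$.

\emph{Step 3: the commutator estimate.} Write $A_n=-S+K$, with $S$ self-adjoint and $K$ skew-adjoint. For a vector $v$, put $w_x=U_{-x}v-v$. Then $\int\|w_x\|^2d\rho_n=2\langle Sv,v\rangle$, so $S\geq0$. Since $[A_n^*,A_n]=-2[S,K]$, formula (\ref{eq:groupcomm}) gives
$$
-2\langle[S,K]v,v\rangle=\iint\big\langle R(x,y)(v+w_y),\,v+w_x\big\rangle\,d\rho_n(x)\,d\rho_n(y).
$$
Taylor's formula and (\ref{eq:moments}) show that $\|\int F\,d\rho_n\|\leq C\|F\|_{C^2(\mathcal B)}$ whenever $F(0)=0$. Applying this in one variable, or in both successively, we obtain
$$
\Big\|\int R\,d\rho_n(x)\Big\|\leq C|y|,\quad\Big\|\int R\,d\rho_n(y)\Big\|\leq C|x|,\quad\Big\|\iint R\,d\rho_n\,d\rho_n\Big\|\leq C.
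$$
Also $\|R(x,y)\|\leq C|x||y|$. These four bounds control the four terms of the double integral. By the Cauchy--Schwarz inequality and (\ref{eq:moments}),
\begin{equation}\label{eq:comm}
|\langle[S,K]v,v\rangle|\leq C\Big(\|v\|+\int|x|\,\|w_x\|\,d\rho_n\Big)^2\leq C\big(\|v\|^2+\langle Sv,v\rangle\big).
\end{equation}

\emph{Step 4: logarithmic convexity.} Let $\|v\|=1$ and $u(t)=e^{t(A_n+B_n)}v$. This vector is never zero. Put $\hat u=u/\|u\|$ and $\omega=\langle S\hat u,\hat u\rangle$. Differentiation gives
\begin{align*}
(\log\|u\|)'&=-\omega+\re\langle B_n\hat u,\hat u\rangle,\\
\omega'&=\langle[S,K]\hat u,\hat u\rangle-2\|(S-\omega)\hat u\|^2+2\re\langle(S-\omega)\hat u,B_n\hat u\rangle .
\end{align*}
The last two terms add up to at most $\|B_n\|^2/2$. By (\ref{eq:comm}), $\omega'\leq C(1+\omega)$.

Choose $\tau>0$ with $\|\pi(\mu_\tau)v\|>1/2$. For large $n$ we have $\|u(\tau)\|>1/2$, and so $\int_0^\tau\omega\leq\log2+C\tau$. Thus $\omega\leq C+\tau^{-1}\log2$ at some point of $[0,\tau]$. For any $t\geq\tau$, Gronwall's lemma now bounds $\omega$ on $[\tau,t]$ independently of $n$. Hence $\|u(t)\|$ has a positive lower bound independent of $n$, and $\pi(\mu_t)v\neq0$. For $t<\tau$ the same conclusion follows from $\pi(\mu_\tau)v\neq0$.
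\end{proof}

\subsection{Noise model on a semidirect product}\label{sub:model}
We turn to the construction of opaque noises. Let $V=\R^a\times\mathbb T^b$ with $a\geq1$. Let $H$ be $\R$ or $\R^2$, written multiplicatively and acting continuously on $V$ by automorphisms. We work in the group $V\rtimes H$.

The dual of $V$ is $\widehat V=\R^a\times\Z^b\subset\R^{a+b}$. For $\xi\in\widehat V$ and $h\in H$, let $\xi h$ be the character $v\mapsto\xi(hvh^{-1})$. The map $\xi\mapsto\xi h$ is the restriction of a linear map, whose norm we denote by $\|h\|$. If $f$ is the Fourier transform of a finite measure on $V$, this measure is denoted by $[f]$. With $f^h(\xi)=f(\xi h)$, we have
\begin{equation}\label{eq:rules}
[f][f']=[ff'],\qquad\delta_h[f]=[f^h]\delta_h .
\end{equation}

A \emph{test function} is a real, even function in $C_c^\infty(\widehat V)$. Derivatives are taken in the variables $\R^a$, and we put $\|f\|_*=\sum_{|\gamma|\leq a+1}\|\partial^\gamma f\|_{L^1}$. For a test function $f$, the measure $[f]$ is real and symmetric. By Fourier inversion, its density is bounded in absolute value by
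\begin{equation}\label{eq:density}
C\|f\|_*(1+|v|)^{-a-1},
\end{equation}
where $|v|$ is the length of the component of $v$ in $\R^a$.

We say that a measure is \emph{carried by} $\Omega\subset\widehat V$ if it is an absolutely convergent sum $\sum_j[f_j]\delta_{g_j}$, where the $f_j$ are test functions, $g_j\in H$, and both $\supp f_j$ and $(\supp f_j)g_j$ lie in $\Omega$. By (\ref{eq:rules}), this property is preserved by inversion, and the product of two measures carried by disjoint sets is zero.

Let $(x_s)_{s\in\R}$ be a one-parameter subgroup of $H$. Let $\psi\geq0$ be the characteristic exponent of a symmetric L\'evy process on $V$. We assume that $\psi$ is smooth and that each of its derivatives has at most polynomial growth. Define
\begin{equation}\label{eq:noise}
P_t=\Big[\exp\Big(-\int_0^t\psi(\xi x_s)\,ds\Big)\Big]\delta_{x_t}.
\end{equation}
The integral is a continuous negative definite function of $\xi$ vanishing at $0$, so $P_t$ is a probability measure. By (\ref{eq:rules}), $(P_t)$ is a convolution semigroup. It describes the L\'evy process on $V$ combined with the drift $x_t$. Replacing $x_s$ by $x_{-s}$ turns $P_t$ into $\check P_t$.

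A sequence is \emph{moderate} if it is $O(\exp(C3^n))$ for some $C$. It is \emph{negligible} if it is $O(\exp(-C3^n))$ for every $C$. Put
$$
\ell_n=n^{-2},\qquad\tau_n=n^{-3}.
$$

\begin{definition}\label{def:relay}
A \emph{relay} for the noise \textup{(\ref{eq:noise})} consists of a nonempty submanifold $\Sigma=-\Sigma$ of $\widehat V$ of dimension $a-1$ and a sequence $h_n\in H$, such that the following hold for all sufficiently large indices.
\begin{enumerate}
\item[\textup{(R1)}] For some $s_*>0$, the map $(\sigma,s)\mapsto\sigma x_s$ is a diffeomorphism of $\Sigma\times(-s_*,s_*)$ onto a bounded open set.
\item[\textup{(R2)}] The tubes $\{\sigma h_nx_s:\sigma\in\Sigma,\ |s|<\ell_n\}$ are pairwise disjoint and do not meet the unit ball.
\item[\textup{(R3)}] The sequences $\|h_n\|$ and $\|h_n^{-1}\|$ are moderate.
\item[\textup{(R4)}] If $\sigma\in\Sigma$, $\ell_n-\tau_n\leq|s|\leq\ell_n$ and $|s'|\leq\tau_n$, then
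$$
\psi(\sigma h_nx_s)-\psi(\sigma h_{n+1}x_{s'})\geq5^n .
$$
\end{enumerate}
\end{definition}

The drift moves a frequency along its tube, while the noise damps it at rate $\psi$. By (R4), the damping at the end of tube $n$ is much stronger than in the middle of tube $n+1$. A very faint copy of a signal, placed in tube $n+1$, therefore soon dominates the original. An equally faint coupling can then use the copy to erase the original. Since $\sum\ell_n<\infty$, infinitely many such transfers fit into a finite time.

\subsection{Extinction in finite time}
Suppose a relay is given. Fix a nonempty open set $\Sigma_0=-\Sigma_0$ with compact closure in $\Sigma$. For a large integer $n_0$, put
$$
s_n=-\sum_{j\geq n}(\ell_j-\tau_j),\qquad t_*=-s_{n_0},\qquad w=\ell_{n_0}-\tau_{n_0}.
$$
Note that $t_*\to0$ as $n_0\to\infty$. We take $n_0$ so large that $t_*<s_*$ and that the intervals $J_n=(s_{n+1},s_n+\ell_n)$, $n\geq n_0$, are disjoint and contained in $(-t_*,0)$. The length of $J_n$ is $\tau_n$. Define
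\begin{align*}
\Omega^\pm&=\{\sigma h_nx_{\pm s}:\ \sigma\in\Sigma,\ n\geq n_0,\ 0<s<\ell_n\},\\
U^\pm&=\{\sigma h_{n_0}x_{\pm s}:\ \sigma\in\Sigma_0,\ 0<s<w\}.
\end{align*}
These sets are open. By (R1) and (R2), $\Omega^+$ and $\Omega^-$ are disjoint. Also $U^\pm\subset\Omega^\pm$ and $U^-x_w=U^+$.

\begin{proposition}\label{prop:extinct}
There are test functions $b_n,b_n'$ and elements $g_n\in H$, independent of $n_0$, with $\|b_n\|_*$ and $\|b'_n\|_*$ negligible and $\|g_n^{\pm1}\|$ moderate, such that
$$
B^+=\sum_{n\geq n_0}\big([b_n]\delta_{g_n}+[b_n']\delta_{g_n^{-1}}\big)
$$
is carried by $\Omega^+$ and has the following property. Let $B'$ be a finite real measure with $[f]B'=0$ for all test functions $f$ supported in $\Omega^+$. If $\varphi$ is a test function supported in $U^+$, then $[\varphi]Q_t^{B^++B'}$ is carried by $\Omega^+$ for all $t\geq0$ and is zero for $t\geq t_*$.
\end{proposition}
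\begin{proof}
We use the coordinates $(\sigma,s)$ of (R1). All functions below are even in $\sigma$, and all estimates are uniform for $\sigma$ in compact subsets of $\Sigma$ and $|s|\leq t_*$.

\emph{Step 1: a system of ordinary differential equations.} Put
$$
k_n=h_nx_{-s_n},\qquad\psi_n(\sigma,s)=\psi(\sigma x_sk_n)=\psi(\sigma h_nx_{s-s_n}).
$$
By (R3), each derivative of $\psi_n$ is moderate. By (R4),
\begin{equation}\label{eq:gain}
\psi_n-\psi_{n+1}\geq5^n\qquad\text{for }s\in J_n .
\end{equation}
Let $m_n$ be the midpoint of $J_n$. Define positive functions $E_n$, $n\geq n_0$, by
$$
\partial_sE_n=-\psi_nE_n,\qquad E_{n_0}(\sigma,s_{n_0})=1,\qquad E_{n+1}(\sigma,m_n)=E_n(\sigma,m_n).
$$
Then $E_{n+1}/E_n=\exp\int_{m_n}^s(\psi_n-\psi_{n+1})$, which does not depend on $n_0$.

Let $p_n(s)$ and $q_n(s)$ be rescaled copies of a fixed smooth function increasing from $0$ to $1$. Place them so that $dp_n/ds$ is supported inside the first third of $J_n$, and $dq_n/ds$ inside the last third. Set
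$$
a_n=E_n\,p_{n-1}(1-q_n),\qquad\beta_n=\frac{dp_n}{ds}\,\frac{E_{n+1}}{E_n},\qquad\beta_n'=-\frac{dq_n}{ds}\,\frac{E_n}{E_{n+1}},
$$
with the conventions $p_{n_0-1}=1$ and $\beta_{n_0-1}a_{n_0-1}=0$. We have $a_{n-1}=E_{n-1}$ on the support of $\beta_{n-1}$, and $a_{n+1}=E_{n+1}$ on the support of $\beta_n'$. Consequently
\begin{equation}\label{eq:ode}
\partial_sa_n+\psi_na_n=E_n\Big(\frac{dp_{n-1}}{ds}-\frac{dq_n}{ds}\Big)=\beta_{n-1}a_{n-1}+\beta_n'a_{n+1}.
\end{equation}

\emph{Step 2: estimates.} By (\ref{eq:gain}), the ratios appearing in $\beta_n$ and $\beta'_n$ are at most $\exp(-5^n\tau_n/6)$ on the respective supports. Their logarithms have moderate derivatives. Hence every derivative of $\beta_n$ and of $\beta_n'$, including order zero, is negligible.

The same is true of $a_n$. Indeed, put $e_n=E_n(\sigma,m_n)$. Since $\psi\geq0$, (\ref{eq:gain}) gives $e_n\leq\exp(-5^n\tau_n/2)$ by induction. For $n>n_0$, we have $E_{n+1}\leq E_n\leq e_{n-1}$ on the first half of $J_n$, and $E_{n+1}\leq e_n\leq e_{n-1}$ afterwards. Thus $E_{n+1}\leq e_{n-1}$ on the support of $a_{n+1}$. The derivatives of $\log E_{n+1}$ are moderate, and the claim follows.

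\emph{Step 3: the measure $B^+$.} Choose an even $\theta\in C_c^\infty(\Sigma)$ equal to $1$ on $\Sigma_0$. Define
\begin{equation}\label{eq:B}
B^+=\sum_{n\geq n_0}\Big(\delta_{k_n^{-1}}[\theta\beta_n]\delta_{k_{n+1}}+\delta_{k_{n+1}^{-1}}[\theta\beta_n']\delta_{k_n}\Big).
\end{equation}
By (\ref{eq:rules}) and (R3), this has the stated form, with $g_n=k_n^{-1}k_{n+1}$. For $s\in J_n$, the point $\sigma x_sk_n$ lies in the part of $\Omega^+$ belonging to tube $n$, and $\sigma x_sk_{n+1}$ lies in the part belonging to tube $n+1$. So $B^+$ is carried by $\Omega^+$.

\emph{Step 4: the solution.} Put $f=\varphi^{k_{n_0}}/E_{n_0}$. This is a test function supported where $\sigma\in\Sigma_0$ and $s_{n_0}<s<s_{n_0+1}$. For $0\leq t\leq t_*$, define
$$
u_t=\sum_{n\geq n_0}[f\,a_n^{x_t}]\,\delta_{x_tk_n}=\sum_{n\geq n_0}\delta_{x_t}[f^{x_{-t}}a_n]\,\delta_{k_n}.
$$
By Step 2 and (\ref{eq:density}), the series converges absolutely, uniformly in $t$. We have $u_0=[fE_{n_0}]\delta_{k_{n_0}}=\delta_{k_{n_0}}[\varphi]$. We also have $u_{t_*}=0$, because $f^{x_{-t_*}}$ is supported in $s>0$, where all the $a_n$ vanish.

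The function $f^{x_{-t}}a_n$ is supported in $s_n<s<s_n+\ell_n$. The image of its support under $k_n$ therefore lies in $\Omega^+$, inside tube $n$. This has three consequences. First, $\delta_{k_{n_0}^{-1}}u_t$ is carried by $\Omega^+$. Second, $u_tB'=0$. Third, the $n$-th term of $u_t$ annihilates every term of (\ref{eq:B}) except those beginning with $\delta_{k_n^{-1}}$. Hence
$$
u_r(B^++B')=\sum_{n\geq n_0}\big[f\,(\beta_{n-1}a_{n-1}+\beta_n'a_{n+1})^{x_r}\big]\,\delta_{x_rk_n}.
$$
By (\ref{eq:rules}) and (\ref{eq:noise}), for a test function $F$ supported in $\supp f$,
$$
[F]\,\delta_{x_rk_n}P_{t-r}=\Big[F(\xi)\exp\Big(-\int_r^t\psi_n(\xi x_{r'})\,dr'\Big)\Big]\delta_{x_tk_n}.
$$
Now write the variation of constants formula for (\ref{eq:ode}) along $t\mapsto\xi x_t$, and multiply it by $f(\xi)$. The result is exactly the $n$-th term of (\ref{eq:duhamel}) for $B=B^++B'$. Summing over $n$ proves (\ref{eq:duhamel}). It follows that $[\varphi]Q_t^{B^++B'}=\delta_{k_{n_0}^{-1}}u_t$ for $t\leq t_*$. This is zero at $t_*$, and it stays zero by the semigroup property.
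\end{proof}

\subsection{Indistinguishable jump laws}
The measure $B^+$ is signed. To obtain a jump law we add a positive measure whose frequencies avoid the tubes.

\begin{theorem}\label{th:relay}
Suppose the noise \textup{(\ref{eq:noise})} has a relay. Let $\iota:V\rtimes H\to G$ be a continuous homomorphism that is injective on $V$. Then the image of this noise under $\iota$ is opaque.
\end{theorem}
\begin{proof}
Definition~\ref{def:relay} is unchanged when $x_s$ is replaced by $x_{-s}$. Apply Proposition~\ref{prop:extinct} to this reversed relay, whose noise is $\check P_t$, and then apply inversion. We obtain a measure $B^-$ carried by $\Omega^-$, of the same form as $B^+$ and with the same bounds. If $B'[f]=0$ for all test functions supported in $\Omega^-$, then $Q_{t_*}^{B^-+B'}[\varphi]=0$ for all test functions $\varphi$ supported in $U^-$.

Choose an integrable function $\kappa\geq(1+|v|)^{-a-1}$ on $\R^a$ whose Fourier transform is supported in the open unit ball. A multiple of $|\eta|^2*(1+|\cdot|)^{-a-1}$ will do, if $\eta$ is a nonzero Schwartz function with spectrum close to $0$.

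For $g\in H$, put $\rho=1/\max(1,\|g\|)$. Let $c_g$ be the measure on $V$ with density $C\kappa(\rho v)$, constant along $\mathbb T^b$, where $C$ is the constant in (\ref{eq:density}). Its mass is a constant times $\rho^{-a}$, and
\begin{equation}\label{eq:dominate}
[f]+\|f\|_*\,c_g\geq0\qquad\text{for every test function }f.
\end{equation}
The Fourier transform of $c_g$ is supported in $\{|\xi|<\rho\}$. This set and its image under $g$ lie in the unit ball. By (R2),
\begin{equation}\label{eq:invisible}
[f]\,c_g\delta_g=c_g\delta_g\,[f]=0\qquad\text{if }\supp f\subset\Omega^+\cup\Omega^- .
\end{equation}

Fix $T>0$ and $\lambda>0$. Replace each term $[f]\delta_g$ of $B^+$ and $B^-$ by $([f]+\|f\|_*c_g)\delta_g$, and let $\nu_0$ be the sum of these positive measures. Their masses form negligible sequences. We may thus choose $n_0$ so large that $\|\nu_0\|<\lambda$ and $2t_*\leq T$. Then choose $\epsilon>0$ so that
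$$
\nu=\nu_0+\epsilon\,c_{x_w}\delta_{x_w}
$$
has mass $\lambda$. Write $Q=Q^\nu$. By (\ref{eq:invisible}) and the disjointness of $\Omega^\pm$, Proposition~\ref{prop:extinct} applies with $B'=\nu-B^+$. Its reversed version applies with $B'=\nu-B^-$.

Let $\varphi$ be a test function supported in $U^-$ with $\|\varphi\|_*<\epsilon$. Put
$$
D_\varphi=[\varphi]\delta_{x_w}=\delta_{x_w}[\varphi^{x_{-w}}].
$$
The function $\varphi^{x_{-w}}$ is supported in $U^+$. Therefore $Q_{t_*}D_\varphi=D_\varphi Q_{t_*}=0$. Moreover, $D_\varphi Q_tD_\varphi=0$ for all $t$, since $[\varphi^{x_{-w}}]Q_t$ is carried by $\Omega^+$ and $[\varphi]$ is carried by $\Omega^-$. By (\ref{eq:dominate}), $\nu+D_\varphi$ is positive. Its mass is $\lambda$, because $\varphi(0)=0$.

The map $\iota_*$ preserves convolution and is injective on measures concentrated on the coset $Vx_w$. Hence
$$
\mathcal P=\{\lambda^{-1}\iota_*(\nu+D_\varphi):\ \supp\varphi\subset U^-,\ \|\varphi\|_*<\epsilon\}
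$$
is an infinite-dimensional convex set of probability measures. Proposition~\ref{prop:hidden} gives the second property of Definition~\ref{def:opaque}. Its proof also recovers $\iota_*D_\varphi$ from the semigroup, which gives the first. For the third, take $\alpha=\iota_*D_\varphi$ with $\varphi\neq0$.
\end{proof}

Neither ingredient of these processes loses memory by itself. A compound Poisson law is an exponential in $M(G)$, hence invertible. In any unitary representation, (\ref{eq:noise}) is a unitary operator times a nowhere vanishing function of the spectral measure of $V$, hence injective.

\section{Decompounding on noncompact groups}\label{sec:groups}
It remains to find relays. Condition (R1) will always hold because $\Sigma$ is a relatively compact piece of a hypersurface transversal to the flow.

\subsection{Brownian noise}
In the first two examples $\psi$ is the square of a linear form. The noise is then driven by a single real Brownian motion and a drift.

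\begin{theorem}\label{th:brown}
The group $SL_2(\C)$ and the group of real $4\times4$ unitriangular matrices each carry an opaque degenerate Brownian motion with drift.
\end{theorem}
\begin{proof}
Let $H=\C$ act on $V=\C$ by $v\mapsto e^hv$. With the pairing $\re(\xi v)$, we have $\xi h=e^h\xi$. Take
$$
x_s=is,\quad h_n=n\log4,\quad\psi(\xi)=(\im\xi)^2,\quad\Sigma=\{\sigma\in\R:1<|\sigma|<2\}.
$$
On tube $n$ we have $4^n<|\xi|<2\cdot4^n$, so (R1)--(R3) hold. Also $\psi(\sigma h_nx_s)=16^n\sigma^2\sin^2s$. For large $n$, the first term in (R4) is at least $16^nn^{-4}/2$ and the second is $O(16^nn^{-6})$. This gives (R4). Theorem~\ref{th:relay} applies with
$$
\iota(v,h)=\begin{pmatrix}1&v\\0&1\end{pmatrix}\begin{pmatrix}e^{h/2}&0\\0&e^{-h/2}\end{pmatrix}.
$$

The unitriangular group is $V\rtimes H$, where $V=I+\operatorname{span}(E_{13},E_{14},E_{23},E_{24})$ and $H$ consists of the matrices $h(s,y)=I+sE_{12}+yE_{34}$. Here the $E_{ij}$ are matrix units. Identify $\xi\in\widehat V$ with the polynomial
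\begin{align*}
F(s,y)&=\langle\xi,\,h(s,y)E_{23}h(s,y)^{-1}\rangle\\
&=\langle\xi,\,E_{23}+sE_{13}-yE_{24}-syE_{14}\rangle .
\end{align*}
Then $\widehat V$ is the span of $1,s,y,sy$, and $H$ acts by translating the variables. Take $x_s=h(s,0)$, $h_n=h(0,4^n)$, $\psi(F)=F(0,0)^2$ and
$$
\Sigma=\pm\{c_0+c_1s+c_2sy:\ |c_0|<1,\ |c_1|<1,\ 1<c_2<2\}.
$$
Translation by $s'$ creates the term $\pm c_2s'y$, which gives (R1). On tube $n$ the coefficient of $s$ is $\pm(c_1+4^nc_2)$, which gives (R2). Condition (R3) is clear. Finally, $\psi(\sigma h_nx_s)=(c_0+(c_1+4^nc_2)s)^2$, and (R4) follows from the same two bounds as before.
\end{proof}

\subsection{A noise with small jumps}
On the affine group of the line there is no second direction in $H$ along which to place the tubes. We place them on the orbit of the drift and let $\psi$ oscillate.

Let $L_n\to\infty$ and $\varepsilon_n$ be positive sequences such that, for large $n$,
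\begin{equation}\label{eq:lacunary}
L_{n-1}/L_n\leq10^{-n},\qquad\varepsilon_nL_{n-1}\leq10^{-n}.
\end{equation}
For $y\in\R$, define
$$
\Psi(y)=\sum_{j\geq1}10^j\Big(1-\cos(\varepsilon_jy)\,e^{-y^2/(L_jL_{j+1})}\Big).
$$
Each term is a symmetric compound Poisson exponent. For $k\geq1$, the $k$-th derivative of the $j$-th term is $O(10^j(\varepsilon_j+1/L_j)^k)$, which is summable by (\ref{eq:lacunary}). So $\Psi$ is a smooth characteristic exponent whose derivatives of positive order are bounded.

\begin{proposition}\label{prop:jump}
Let $y$ be a linear form on $\R^{a+b}$ and $\psi=\Psi\circ y$. Suppose that, uniformly for $\sigma\in\Sigma$ and $|s|\leq\ell_n$, the number $y_n=|y(\sigma h_nx_s)|$ satisfies
$$
y_n/L_n\to1,\qquad\varepsilon_ny_n\in2\pi\Z+c(\sigma)\,\pi n^2s+o(1),
$$
where $|c(\sigma)-1|\leq1/10$. Then \textup{(R2)} and \textup{(R4)} hold.
\end{proposition}
\begin{proof}
The first assumption and (\ref{eq:lacunary}) give (R2). We evaluate $\Psi$ at $y_n$. A term with $j>n$ is at most $10^j(\varepsilon_j^2+L_j^{-2})y_n^2\leq8\cdot10^{-j}$. The exponential factor tends to $1$ for $j=n$, and tends to $0$ uniformly for $j<n$. With $M_n=\sum_{j\leq n}10^j$, we get
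$$
\Psi(y_n)=M_n-10^n\big(\cos(\varepsilon_ny_n)+o(1)\big).
$$
In the first term of (R4) we have $n^2|s|\to1$. The cosine is then at most $-\cos(\pi/10)+o(1)$, so this term exceeds $M_n+0.9\cdot10^n$ for large $n$. In the second term we have $(n+1)^2s'\to0$. The cosine tends to $1$, so this term is $M_{n+1}-10^{n+1}+o(10^n)=M_n+o(10^n)$. The difference exceeds $5^n$ for large $n$.
\end{proof}

\subsection{Groups of exponential growth}
By a theorem of Guivarc'h~\cite{guiv} and Jenkins~\cite{jenkins}, a connected Lie group has exponential volume growth if and only if some $\ad X$ has an eigenvalue with nonzero real part. Otherwise its growth is polynomial.

\begin{theorem}\label{th:exp}
Every connected Lie group of exponential growth carries an opaque noise.
\end{theorem}
\begin{proof}
Choose $X\in\g$ so that the largest real part of an eigenvalue of $\ad X$ is $1$. Let $Z\in\g_\C$ be an eigenvector with eigenvalue $1+i\vartheta$, taken real if $\vartheta=0$. Since $2$ is not an eigenvalue, $[Z,\bar Z]=0$. So the real span $V$ of $\re Z$ and $\im Z$ is an abelian subalgebra, stable under $\ad X$.

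Let $H=\{x_s\}\cong\R$ act on $V$ by $e^{s\ad X}$, and put $\iota(v,x_s)=\exp(v)\exp(sX)$. The kernel of $\exp$ on $V$ is discrete and stable under the maps $e^{-s\ad X}$, which contract $V$ as $s\to\infty$. It is therefore trivial, and $\iota$ is injective on $V$.

Identify $\widehat V$ with $\R$ if $\vartheta=0$, and with $\C$ otherwise, so that $\xi x_s=e^{(1+i\vartheta)s}\xi$. Choose $\Lambda>1$ with $\vartheta\log\Lambda\in2\pi\Z$, and set
$$
L_n=\Lambda^{3^n},\qquad h_n=x_{\log L_n},\qquad\varepsilon_n=\pi n(n+1)/L_n,\qquad y(\xi)=\re\xi .
$$
Then $\xi h_n=L_n\xi$, and (R3) and (\ref{eq:lacunary}) hold. Let $\Sigma=\pm\{1+i\eta:|\vartheta\eta|<1/10\}$ if $\vartheta\neq0$. Let $\Sigma=\{\pm1\}$ and $\eta=0$ if $\vartheta=0$. We have
\begin{align*}
|y(\sigma h_nx_s)|&=L_ne^s(\cos\vartheta s-\eta\sin\vartheta s)\\
&=L_n\big(1+(1-\vartheta\eta)s+O(s^2)\big)
\end{align*}
for small $s$. Since $1-\vartheta\eta\neq0$, the flow is transversal to $\Sigma$, which gives (R1). Since $\pi n(n+1)\in2\pi\Z$, Proposition~\ref{prop:jump} applies with $c(\sigma)=1-\vartheta\eta$. We conclude by Theorem~\ref{th:relay}.
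\end{proof}

\subsection{Nilpotent groups}
For a general nilpotent group of step at least three, the construction takes place on a quotient. This is enough to produce a singular characteristic function on the group itself.

\begin{proposition}\label{prop:nil}
Let $G$ be a simply connected nilpotent Lie group of step at least three. Then a quotient of $G$ carries an opaque noise, and $G$ is not nonsingular.
\end{proposition}
\begin{proof}
Let $(\g_j)$ be the lower central series, with $\g_1=\g$. A hyperplane of $\g_3$ containing $\g_4$ is an ideal. In the quotient algebra $\bar\g$, the subspace $\bar\g_3$ is a central line.

There are $X,Y\in\bar\g$ with $Z=[X,[X,Y]]\neq0$. Otherwise polarization would make the triple bracket alternating, and the Jacobi identity would make it zero. Put $Y'=[X,Y]$. Adding a multiple of $X$ to $Y$ changes neither $Y'$ nor $Z$, so we can arrange that $[Y,Y']=0$. Then $Y,Y',Z$ commute and are linearly independent.

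Let $\bar G$ be the simply connected group of $\bar\g$ divided by $\exp(2\pi\Z Z)$. It is a quotient of $G$. The vectors $Y,Y',Z$ generate in it a subgroup $V\cong\R^2\times\mathbb T$, normalized by $x_s=\exp(sX)$. On $\widehat V=\R^2\times\Z$ we have
$$
(\xi_1,\xi_2,\xi_3)\,x_s=(\xi_1+s\xi_2+s^2\xi_3/2,\ \xi_2+s\xi_3,\ \xi_3).
$$
Take $\Sigma=\pm\{(\eta,0,1):|\eta|<1\}$ and $y(\xi)=\xi_1$. With $t_n=2^{3^n}$, set
$$
h_n=x_{t_n},\qquad L_n=t_n^2/2,\qquad\varepsilon_n=\pi n^2/t_n .
$$
Conditions (R1) and (R3) are immediate, and (\ref{eq:lacunary}) follows from $t_n=t_{n-1}^3$. Moreover, $|y(\sigma h_nx_s)|=L_n+t_ns+O(1)$ and $\varepsilon_nL_n\in2\pi\Z$. Proposition~\ref{prop:jump} applies with $c=1$. By Theorem~\ref{th:relay}, $\bar G$ carries an opaque noise.

By Proposition~\ref{prop:times}, there are a convolution semigroup $(\mu_t)$ on $\bar G$ and an irreducible unitary representation $\pi$ such that some $\pi(\mu_t)$ is not injective. This semigroup is the image of a convolution semigroup on $G$. Indeed, by Hunt's theorem it suffices to lift the drift and the diffusion vector fields linearly, and to lift the L\'evy measure by a Borel section that is smooth near the identity and sends it to $e$. Composing $\pi$ with the quotient map completes the proof.
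\end{proof}

\subsection{Classification}
Recall that $G$ is \emph{exponential} if $\exp:\g\to G$ is a diffeomorphism. Such groups are solvable, and they include all simply connected nilpotent groups.

\begin{theorem}\label{th:class}
Let $G$ be a connected Lie group.
\begin{enumerate}
\item If $\g$ is reductive, then $G$ is nonsingular if and only if $[\g,\g]$ is a compact Lie algebra.
\item If $G$ is exponential, then $G$ is nonsingular if and only if it is nilpotent of step at most two.
\item If $G$ is semisimple and nontrivial, then a nonempty set $S\subset(0,\infty)$ is identifying if and only if either $\inf S=0$, or $G$ is compact and $S$ is not contained in $c\N$ for any $c>0$.
\end{enumerate}
In the first two cases, $G$ is nonsingular if and only if \textup{(\ref{eq:C})} holds.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item If the semisimple algebra $[\g,\g]$ is compact, minus its Killing form gives (\ref{eq:C}), and Theorem~\ref{th:positive} applies. Otherwise a Cartan decomposition provides an $X$ for which $\ad X$ has a nonzero real eigenvalue. Theorem~\ref{th:exp} and Proposition~\ref{prop:times} then show that $G$ is not nonsingular.
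\item In step at most two, $[\g,\g]$ is central and (\ref{eq:C}) holds. Higher steps are covered by Proposition~\ref{prop:nil}. If $G$ is not nilpotent, some $\ad X$ has a nonzero eigenvalue, by Engel's theorem. This eigenvalue is not purely imaginary, since $\exp$ has no critical point. So Theorem~\ref{th:exp} applies.
\item By Weyl's theorem, $G$ is compact exactly when $\g$ is. The assertion follows from the proof of the first item and Proposition~\ref{prop:times}, except when $G$ is compact and $S\subset c\N$. In that case, a nontrivial one-parameter subgroup of period $c$ agrees with the constant process at all times in $S$.
\end{enumerate}
In the first two cases we have shown that $G$ either satisfies (\ref{eq:C}) or is not nonsingular. With Theorem~\ref{th:positive}, this proves the last assertion.
\end{proof}

\section{Conclusion}
On groups satisfying (\ref{eq:C}), the only obstruction to identifying a L\'evy process from low frequency observations is aliasing, and two incommensurable times remove it. On groups of exponential growth, a known noise can erase information about the jumps and about the initial law exactly and in finite time. Among semisimple groups, the compact setting of~\cite{said} is therefore the only one in which low frequency observations can identify every L\'evy process.

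Three questions are left open. We do not know whether (\ref{eq:C}) is necessary for nonsingularity on all groups of polynomial growth. The group of rigid motions of $\R^3$, which records both the position and the direction of a scattered particle, is a natural test case. We do not know whether every simply connected nilpotent group of step at least three carries an opaque noise, without passing to a quotient. Finally, our jump laws are concentrated on countably many cosets of $V$, and it would be of interest to obtain examples with jump densities.

\end{document}
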